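# Payoff-Based Learning for Noncooperative Games with Noisy Time-Varying Constraints: The Minimax Regret Is Θ(T log log T / log T)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies decentralized tracking of the generalized Nash equilibrium (GNE) of a strongly monotone game with time-varying costs and coupled constraints. In each round, a player observes only its realized cost and a noisy reading of its local constraint function. For Gaussian readings of any fixed positive variance, the minimax value of the larger of dynamic regret and constraint violation is shown to be $\Theta(T\ln\ln T/\ln T)$, whenever the path length of the equilibrium is at most $T^\tau$ for some $\tau<1$. The lower bound holds for two players, exactly observed costs, and an equilibrium that never moves. The upper bound is attained, for every known noise law, by a distributed algorithm that replaces the dual variables with a toll built from a Chebyshev polynomial. Polynomial rates are possible under Laplace noise, but under no noise with a smooth density whose derivatives are all integrable.

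## I. Introduction

Players who share a limited resource are coupled through their constraints as well as their costs. The usual solution concept for such games is the variational generalized Nash equilibrium (GNE), at which all players face the same resource prices [1].

When costs and constraints change over time, the equilibrium must be tracked online. Lu, Li and Wang [2] studied time-varying costs under fixed constraints. Meng, Li, Hong, Chen and Wang [3] allowed the coupled constraints to vary too. They sought bounds in which the environment enters only through the path length $\Phi_T^*$ of the equilibrium. This is a demanding goal, because prices and slacks can fluctuate freely while the equilibrium stays still. Other tracking results, such as [4], also restrict the movement of the multipliers.

Players often have measurements rather than gradients. Payoff-based learning was studied for static games in [5], [6], and for time-varying games without coupled constraints in [7]. Meng, Li and Chen [8] treated the model of [3] with exact function values and reported bounds of order $T^{13/14}(1+\sqrt{\Phi_T^*})$. Stochastic online games with coupled constraints were considered in [9] under static regret. These works do not determine whether a slowly moving GNE can be learned from measurements that contain noise.

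The closest result is due to Aggarwal [10] and concerns a single learner with gradient feedback and noisy constraint values. If violations may cancel across rounds, static regret and violation of order $\sqrt T$ are attainable, up to a logarithm. If each round's violation is charged separately, Gaussian noise forces a lower bound of order $T(\ln\ln T/\ln T)^2$. That bound uses instances whose per-round optimum keeps jumping, and no sublinear upper bound is given for it.

This paper determines the minimax rate for games under the measures of [3], which do allow cancellation. The contributions are as follows.

1. With Gaussian readings, every algorithm incurs regret or violation $\Omega(T\ln\ln T/\ln T)$, even if $\Phi_T^*=0$ and the costs are observed exactly. With affine constraints the bound is $\Omega(T/\ln^2T)$.
2. A distributed algorithm attains $\mathcal O(T\ln\ln T/\ln T)$ for every known noise law. Its leading constant does not depend on that law, the dimension or the graph. For the tracking error, the upper and lower bounds match at every sublinear path length.
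3. The obstruction is the smoothness of the noise. A polynomial lower bound on its characteristic function gives a polynomial rate. A smooth density with integrable derivatives excludes one.

Several tools are classical. Smooth and rough noise are distinguished in deconvolution [11], [12], and moment matching and Chebyshev polynomials are used in [10], [13]. The algorithm draws on unbiased correction of measurement error [14], penalty methods for games [15], one-point gradient estimates [16], online gradient descent [17] and interleaving for delays [18].

The main new step is in the lower bound. If the equilibrium does not move, the slope of a cost function is tied to whether the constraint binds. Matching the moments of the readings is therefore insufficient, since their dependence on the payoffs reveals the equilibrium. The construction below hides this dependence at all actions simultaneously.

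Section II formulates the problem, and Section III gives the algorithm and the bounds. Section IV illustrates the obstruction, and Section V concludes. The lemmas are proved in the Appendix.

*Notations.* Write $[m]:=\{1,\ldots,m\}$, and let $col(\cdot)$ stack vectors. The Euclidean norm is $\|\cdot\|$, the $\ell_1$ or $L^1$ norm is $\|\cdot\|_1$, and $[v]_+$ is the entrywise positive part. The unit point mass at zero is $\mathsf D_0$, and $\otimes$ is the product of measures. Total variation distance is abbreviated TV. Finally,
$$\ell(S):=\frac{\ln\ln S}{\ln S}.$$

## II. Preliminaries

### A. Graph Theory

The $N$ players are the vertices of a fixed undirected graph.

**Assumption 1.** The graph is connected, and neighbors exchange messages once per round.

Fix a rooted spanning tree. By forwarding partial sums, the players can deliver a sum of local vectors to the root in at most $N-1$ exchanges. The root can return a scalar to everyone in $N-1$ more. These operations can be pipelined. Hence a scalar function of a sum formed in round $t$ is known to all players before round $t+2N$.

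### B. Chebyshev Polynomials

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k\ge1$. It satisfies $|\mathcal T_k|\le1$ on $[-1,1]$, $\mathcal T_k(1)=1$ and $\mathcal T_k'(1)=k^2$. Its zeros lie in $(-1,1)$, so $\mathcal T_k(1+u)$ has nonnegative coefficients in $u$. Moreover,
$$1+k^2u\le\mathcal T_k(1+u)\le(2+2u)^k,\qquad u\ge0.\tag{1}$$

### C. Problem Formulation

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$. Put $\Omega:=\prod_i\Omega_i$ and $n:=\sum_in_i$. In round $t$, player $i$ has cost $J_{i,t}(x_i,x_{-i})$, and the players share the constraint
$$g_t(x):=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf 0_m.$$
The components of $g_t$ are denoted by $g_t^j$. The pseudo-gradient is $F_t:=col(\nabla_1J_{1,t},\ldots,\nabla_NJ_{N,t})$. The sequence of games is fixed in advance and is unknown to the players.

**Assumption 2.** Each $\Omega_i$ is compact and convex. Each $J_{i,t}$ is continuously differentiable and is convex in $x_i$. The components of $g_{i,t}$ are continuously differentiable and convex. For a known $M\ge1$:

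- $\|x\|$, $|J_{i,t}(x)|$, $\|F_t(x)\|$, $|g_t^j(x)|$ and $\|\nabla g_t^j(x)\|$ are at most $M$ on $\Omega$;
- $\Omega_i$ contains a known cube $o_i+[-1/M,1/M]^{n_i}$;
- for every $t$, some $\bar x_t\in\Omega$ satisfies $g_t^j(\bar x_t)\le-1/M$ for all $j$.

**Assumption 3.** For some $\mu>0$, all $t$ and all $x,y\in\Omega$,
$$\langle F_t(x)-F_t(y),x-y\rangle\ge\mu\|x-y\|^2.$$

Under these assumptions there is a unique feasible $x_t^*$ such that $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all feasible $x$. This point is the variational GNE [1].

After $x_t$ is played, player $i$ observes only
$$\hat J_{i,t}=J_{i,t}(x_t)+\eta_{i,t},\qquad\hat g_{i,t}=g_{i,t}(x_{i,t})+\zeta_{i,t}.\tag{2}$$

**Assumption 4.** Given the past and $x_t$, each $\eta_{i,t}$ has mean zero and variance at most $M^2$. The vector $(\zeta_{i,t})_{i\in[N]}$ is independent of the past and of $x_t$, and has the same known law in every round.

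Let $\zeta^j$ have the law of the $j$th entry of $\sum_i\zeta_{i,t}$, and let $\varphi_j$ be its characteristic function. Since $\varphi_j$ is continuous and $\varphi_j(0)=1$, there is $\omega_0\in(0,1/M]$ such that
$$|\varphi_j(u)|\ge1/2\quad\text{for }|u|\le\omega_0,\ j\in[m].\tag{3}$$
The readings are called *Gaussian* if all entries of all $\zeta_{i,t}$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

As in [3], the dynamic regret and the constraint violation are
$$Reg_i(T):=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),\qquad R_g(T):=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$
Define also
$$\mathcal R(T):=\max\Big\{\max_i\mathbb E\,Reg_i(T),\ \mathbb E\,R_g(T)\Big\},\qquad Err(T):=\mathbb E\sum_{t=1}^T\|x_t-x_t^*\|.$$
The path length is $\Phi_T^*:=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. The players know $T$ and an integer $V$ with $\Phi_T^*\le V<T$. Throughout,
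$$S:=\frac{T}{1+V}.$$

## III. Main Result

The algorithm adds a common toll to all observed costs. The toll is computed from the noisy readings so that its expectation is a prescribed penalty of the true constraint values.

Put $\Lambda:=3M^3$, and let $\epsilon>0$ and $B\ge1$. An *$(\epsilon,B)$-toll* consists of $\psi\in C^1[-M,M]$ and measurable functions $\hat\psi_j:\mathbb R\to[-B,B]$, $j\in[m]$, such that for $|z|\le M$,
$$0\le\psi'(z)\le B,\qquad\psi'(z)\ge\Lambda\ \text{ if }z\ge0,\qquad|z|\psi'(z)\le\epsilon\ \text{ if }z\le0,\tag{4}$$
$$\mathbb E\,\hat\psi_j(z+\zeta^j)=\psi(z).\tag{5}$$

---

**Algorithm 1: Distributed Payoff-Based Learning with a Corrected Toll**

**Initialization:** Fix an $(\epsilon,B)$-toll. Set $r=S^{-1/4}$, $\alpha=S^{-3/4}$ and $z_{i,1}=\cdots=z_{i,2N}=o_i$.

**Iteration:** In round $t$, each player $i$ proceeds as follows.

1. Draw $\xi_{i,t}\in[-1,1]^{n_i}$ with independent entries of density $\cos^2(\pi\xi/2)$. Play
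$$x_{i,t}=(1-r)z_{i,t}+r(o_i+\xi_{i,t}/M)$$
and observe (2).
2. Use the spanning tree to obtain
$$P_t=\sum_{j=1}^m\hat\psi_j\Big(\sum_{i'=1}^N\hat g^j_{i',t}\Big).$$
3. When $P_t$ arrives, set
$$d_{i,t}=\frac{\pi M}{r}(\hat J_{i,t}+P_t)\tan\frac{\pi\xi_{i,t}}2,\qquad z_{i,t+2N}=\Pi_{\Omega_i}(z_{i,t}-\alpha d_{i,t}).$$
The tangent acts entrywise, and $\Pi_{\Omega_i}$ is the Euclidean projection.

---

Each message contains at most $m$ numbers. The first two lemmas bound the performance of a toll and construct one.

**Lemma 1.** Under Assumptions 1–4, Algorithm 1 satisfies
$$\frac1T\,\mathbb E\sum_{t=1}^T\Big(\mu\|x_t-x_t^*\|^2+\|[g_t(x_t)]_+\|_1\Big)\le m\epsilon+53\,nm^2M^4B^2S^{-1/4}.\tag{6}$$

*Proof:* See Appendix A. ∎

**Lemma 2.** Under Assumption 4, for every integer $k\ge1$ there is an $(\epsilon,B)$-toll with
$$\epsilon=\frac{8\Lambda M}{k^2},\qquad B=4\Lambda M\Big(\frac{4k}{\omega_0M}\Big)^k.$$

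*Proof:* See Appendix B. ∎

The lower bounds use a family of two-player games. Let $\Omega_1=[0,1]$, $\Omega_2=[-1,1]$, $\delta\in(0,1/2]$ and $y:=x_1+x_2$. Define
$$\begin{aligned}
J_1(x)&=-x_1+\tfrac12y^2+\tfrac12(x_1-\delta)^2+q(x_1),\\
J_2(x)&=-x_2+\tfrac12y^2,\\
g(x)&=col\big(y+G(x_1),\ y\big).
\end{aligned}\tag{7}$$
Player 2 holds the part $col(x_2,x_2)$ of $g$, and player 1 holds the rest. Only $q$ and $G$ will vary with time. Call the pair $(q,G)$ *regular* if both functions are in $C^2[0,1]$, $G$ is convex, and
$$|q|\le2,\quad|q'|\le1,\quad|q''|\le\tfrac12,\quad|G|\le3,\quad|G'|\le3,\quad G(0)\le0.$$

**Lemma 3.** For a regular pair, game (7) satisfies Assumptions 2 and 3 with $M=6$ and $\mu=1/5$. Its variational GNE is $(\delta,-\delta)$ in case (a) below, and $(0,0)$ in cases (b) and (c).

- (a) $q$ is constant and $G(\delta)\le0$.
- (b) $q'(0)\ge\delta$.
- (c) $G(0)=0$ and $q'(0)+G'(0)\ge\delta$.

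*Proof:* See Appendix C. ∎

The next lemma gives densities supported away from zero whose moments imitate an atom at zero. The mass of this atom can have either sign, and the quantiles depend smoothly on it.

**Lemma 4.** There are absolute constants $a\in(0,1/4]$ and $C_1\ge1$ with the following property. For every integer $k\ge3$ and $\gamma:=1/(8k^2)$, there are a positive probability density $\kappa\in C^1[\gamma,1]$ and a signed function $K\in C^1[\gamma,1]$ such that:

1. $\int pK=p(0)$ for every polynomial $p$ of degree at most $k$, and $a\|K\|_1\le1$.
2. The function $\Psi(w):=\int_\gamma^w(K-\kappa)$ satisfies $|\Psi|\le\kappa/(2a)$.
3. For $|\theta|\le a$, the function $\kappa_\theta:=(1-\theta)\kappa+\theta K$ is a positive probability density. Its quantile function $W(u,\theta)$, $u\in(0,1)$, is $C^2$ in $\theta$, and
$$|\partial_\theta W|,\ |\partial_\theta^2W|\le C_1\min\{W,1/\ln k\}.\tag{8}$$

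*Proof:* See Appendix D. ∎

Suppose that the entries of the reading noise are independent copies of a variable $\zeta$ with density $f$. Two distributions $\mathbb P_0,\mathbb P_1$ on regular pairs are called *$(\delta,\vartheta)$-confusing* if:

- every pair drawn from $\mathbb P_1$ is in case (a);
- every pair drawn from $\mathbb P_0$ is in case (b) or (c);
- for every $x_1\in[0,1]$, the two laws of $(q(x_1),G(x_1)+\zeta)$ are within $\vartheta$ in TV.

**Lemma 5.** There are absolute constants $c,c',k_0>0$ with the following property. Let $k\ge k_0$ be an integer, let $\rho\in(0,1]$, and let $f\in C^k(\mathbb R)$ have integrable derivatives up to order $k$. Then confusing distributions exist with
$$\delta=\frac{c\rho}{k},\qquad\vartheta=\frac{\rho^{2k}\|f^{(k)}\|_1}{k!}+8k^{-k/\rho}.\tag{9}$$
For $\rho=1$, they also exist with the same $\vartheta$, with every $G$ affine, and with $\delta=c'/(k\ln k)^2$.

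*Proof:* See Appendix E. ∎

The upper and lower bounds can now be stated.

**Theorem 1.** Let Assumptions 1–4 hold. Run Algorithm 1 with the toll of Lemma 2 and $k=\lceil1/(10\ell(S))\rceil$. For all $S\ge S_0(n,m,M,\omega_0)$,
$$Err(T)\le50M^2\sqrt{m/\mu}\;T\ell(S),\qquad\mathbb E|Reg_i(T)|\le M\,Err(T),$$
$$\mathbb E\,R_g(T)\le\mathbb E\sum_{t=1}^T\|[g_t(x_t)]_+\|_1\le2500\,mM^4\,T\ell(S)^2.$$

*Proof:* As $S\to\infty$,
$$\ln B=k\ln k+\mathcal O(k)=\big(\tfrac1{10}+o(1)\big)\ln S.$$
The last term in (6) is therefore $S^{-1/20+o(1)}$. The first term is $24mM^4/k^2\le2400\,mM^4\ell(S)^2$. Thus the right-hand side of (6) is at most $2500\,mM^4\ell(S)^2$ for large $S$.

This gives the violation bound, and the Cauchy–Schwarz inequality gives the bound on $Err(T)$. The regret bound holds because $J_{i,t}(\cdot,x_{-i,t}^*)$ is $M$-Lipschitz. ∎

**Theorem 2.** Let the readings be Gaussian and the costs be observed exactly. There is an absolute constant $c_1>0$ such that the following holds for $S\ge S_1(\sigma)$. For every algorithm, possibly randomized and centralized, each statement below is true of some sequence of games (7) with regular pairs.

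1. $\Phi_T^*=0$ and $\mathcal R(T)\ge c_1T\ell(T)$.
2. $\Phi_T^*=0$, all constraints are affine, and $\mathcal R(T)\ge c_1T/\ln^2T$.
3. $\Phi_T^*\le V$ and $Err(T)\ge c_1T\ell(S)$.

*Proof:* Take $(\delta,\vartheta)$-confusing distributions. In environment $b\in\{0,1\}$, draw the games independently from $\mathbb P_b$ before play begins. Lemma 3 gives $\Phi_T^*=0$ in both environments.

Apart from known terms and independent noise, the observation in round $t$ is $(q_t(x_{1,t}),G_t(x_{1,t})+\zeta)$. Coupling the observations one round at a time shows that the two laws of the first $t$ rounds of play are within $t\vartheta$ in TV.

Let $X:=\sum_tx_{1,t}\in[0,T]$. In environment 1,
$$Reg_1(T)=\sum_t\big(\delta-x_{1,t}+(x_{1,t}-\delta)^2\big)\ge\delta T-X.$$
In environment 0, $Reg_2(T)\ge-\sum_tx_{2,t}$. The second constraint gives $R_g(T)\ge\sum_t(x_{1,t}+x_{2,t})$, so $Reg_2(T)+R_g(T)\ge X$. Consequently,
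$$\mathbb E_1Reg_1(T)+\mathbb E_0Reg_2(T)+\mathbb E_0R_g(T)\ge\delta T-T^2\vartheta.$$
One of the three terms is at least a third of this bound. Hence some deterministic sequence of games satisfies
$$\mathcal R(T)\ge\delta T/6,\qquad\text{provided that }T\vartheta\le\delta/2.\tag{10}$$

For the Gaussian density, the Hermite formula and the Cauchy–Schwarz inequality give $\|f^{(k)}\|_1\le\sigma^{-k}\sqrt{k!}$. Apply Lemma 5 with $\rho=1$ and $k=\lceil5/\ell(T)\rceil$. Then $\vartheta\le T^{-5/2+o(1)}$. For large $T$, the two constructions have $\delta\ge c\,\ell(T)/6$ and $\delta\ge c'/(36\ln^2T)$, respectively. Statements 1 and 2 follow from (10).

For statement 3, use $k=\lceil5/\ell(S)\rceil$. Split the horizon into at most $1+V$ blocks of length at most $\lceil S\rceil$. Choose the environment of each block by an independent fair coin. The equilibrium jumps at most $V$ times, each time by $\sqrt2\delta\le1$, so $\Phi_T^*\le V$.

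Given the history before a block, the two laws of any action in that block are within $\lceil S\rceil\vartheta\le1/2$ in TV. Since $|x_1|+|x_1-\delta|\ge\delta$, the expected error in each round is at least $\delta/4$. Some deterministic sequence attains the resulting total. ∎

**Corollary 1.** Let the readings be Gaussian. Fix parameters in Assumptions 1–3 for which the class contains the games (7), possibly with additional players and constraints that do not interact with them. For each fixed $\tau\in[0,1)$ and $V\le T^\tau$,
$$\inf_{\text{algorithms}}\ \sup_{\Phi_T^*\le V}\mathcal R(T)=\Theta\Big(\frac{T\ln\ln T}{\ln T}\Big).$$
For every $V=o(T)$, the minimax value of $Err(T)$ is $\Theta(T\ell(S))$.

*Proof:* Combine Theorems 1 and 2. If $V\le T^\tau$, then $T^{1-\tau}/2\le S\le T$, so $\ell(S)=\Theta(\ell(T))$. ∎

In particular, an average regret and violation of $\varepsilon$ require a horizon of $\exp\big(\Theta(\varepsilon^{-1}\ln\varepsilon^{-1})\big)$ rounds, even when the equilibrium is constant.

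**Corollary 2.** For the class of games in Corollary 1, other noise laws behave as follows.

1. Suppose that $|\varphi_j(u)|\ge c_2(1+|u|)^{-b}$ for all $u$ and $j$, where $c_2>0$ and $b\ge0$. Put $l:=\lceil b\rceil+2$. With a suitable toll, Algorithm 1 achieves $\mathcal R(T)=\mathcal O(TS^{-1/(16l+8)})$. This covers exact readings and independent Laplace noise.
2. Suppose that the noise entries are independent, with a common $C^\infty$ density whose derivatives are all integrable. Then no algorithm guarantees $\mathcal R(T)=\mathcal O(T^{1-\varepsilon})$ for any $\varepsilon>0$, even when $\Phi_T^*=0$.

*Proof:* For statement 1, fix a smooth convex function $H$ that vanishes on $(-\infty,-1]$ and has derivative $1$ on $[0,\infty)$. For $h\in(0,1]$, let $\psi(z)$ be $\Lambda hH(z/h)$ times a fixed smooth, compactly supported cutoff equal to $1$ on $[-M,M]$. Then (4) holds with $\epsilon=\Lambda h$ and any $B\ge\Lambda$.

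Fourier inversion and $l$ integrations by parts give $\psi(z)=\int e^{\mathrm iuz}A(u)\,du$ with $|A(u)|=\mathcal O(h^{-l}(1+|u|)^{-l})$. The real functions
$$\hat\psi_j(z):=\int e^{\mathrm iuz}\frac{A(u)}{\varphi_j(u)}\,du$$
satisfy (5), and one can take $B=\mathcal O(h^{-l})$. Apply Lemma 1 with $h=S^{-1/(8l+4)}$ and conclude as in Theorem 1.

For statement 2, fix $k\ge\max\{k_0,2\}$ and take $\rho=T^{-1/k}$ in (9). Then $\vartheta=\mathcal O(T^{-2})$, and (10) gives $\mathcal R(T)\ge cT^{1-1/k}/(6k)$ for large $T$. Since $k$ is arbitrary, the claim follows. ∎

**Remark 1.** No result of [2], [3] or [8] is used above. In [3, eq. (17)], the quantity taken to be bounded is the equilibrium multiplier divided by a stepsize that vanishes with the horizon. The constants of that analysis are therefore uniform only when the equilibrium prices vanish too. Assumption 2 allows prices of order one, as occur in (7).

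**Remark 2.** The results are asymptotic, and the thresholds $S_0$ and $S_1$ are large. Algorithm 1 needs the noise law and the bound $V$. The hard games have uniformly Lipschitz pseudo-gradients. In statement 1 of Theorem 2, the constraint gradients are bounded, as in [3], but are not uniformly Lipschitz. For affine constraints, a gap remains between $T/\ln^2T$ and $T\ell(T)$.

## IV. An Illustrative Example

Take $\delta=1/4$ in (7), and alternate between the pairs
$$(q,G)=\Big(\frac{x_1}4,\ \frac{x_1}2-1\Big)\qquad\text{and}\qquad(q,G)=\Big(-\frac{x_1}4,\ \frac{x_1}2\Big).$$
The first pair is in case (b): the varying constraint is slack, and player 1 wants no more of the resource at its price. The second is in case (c): player 1 wants more, but the varying constraint binds. The equilibrium is $(0,0)$ in every round.

The average pair is $(0,\ x_1/2-1/2)$. It is in case (a), so the averaged game has equilibrium $(1/4,-1/4)$. Playing this point gives $R_g(T)=0$ for even $T$, but $Reg_2(T)=9T/32$. Removing the noise by averaging the observations thus leads to the wrong equilibrium.

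In this example, two other statistics expose the difference from the averaged game. The readings have excess variance, and they are correlated with the payoffs. Lemma 4 removes the first signal by matching $k$ moments. Lemma 5 removes the second by correlating the *level* of the cost with the *slope* of the constraint in slack rounds. Neither quantity affects the equilibrium in those rounds. Their correlation cancels the one between the slope of the cost and the level of the constraint.

## V. Conclusion

A slowly moving GNE can be learned from payoffs and noisy constraint readings whenever the noise law is known. For Gaussian readings, the minimax regret is of order $T\ln\ln T/\ln T$, and no known noise law gives a worse order. The exact rate for affine constraints, and adaptation to an unknown path length, remain open.

## Appendix

### A. Proof of Lemma 1

The point $x_t^*$ minimizes $\langle F_t(x_t^*),\cdot\rangle$ over the feasible set. By Slater's condition, there is $\lambda_t\ge0$ such that
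$$\langle F_t(x_t^*),x-x_t^*\rangle+\lambda_t^\top g_t(x)\ge0\quad\text{for all }x\in\Omega.$$
Taking $x=\bar x_t$ gives $\|\lambda_t\|_1\le2M^3\le\Lambda-1$.

Define
$$\tilde F_t(x):=F_t(x)+\sum_j\psi'(g_t^j(x))\nabla g_t^j(x).$$
Convexity and the feasibility of $x_t^*$ give $\langle\nabla g_t^j(x),x-x_t^*\rangle\ge g_t^j(x)$. By Assumption 3 and (4),
$$\begin{aligned}
\langle\tilde F_t(x),x-x_t^*\rangle&\ge\mu\|x-x_t^*\|^2+\sum_j\big(\psi'(g_t^j(x))-\lambda_t^j\big)g_t^j(x)\\
&\ge\mu\|x-x_t^*\|^2+\|[g_t(x)]_+\|_1-m\epsilon.
\end{aligned}\tag{11}$$

Let $\mathbb E_t$ denote expectation given the history before $\xi_t$ is drawn. This history determines $z_t$. By (5) and Assumption 4, the mean of $\hat J_{i,t}+P_t$ given the history and $\xi_t$ is
$$J_{i,t}(x_t)+\sum_j\psi(g_t^j(x_t)).$$
The density $\cos^2(\pi\xi/2)$ vanishes at $\pm1$, and its logarithmic derivative is $-\pi\tan(\pi\xi/2)$. Integration by parts in each coordinate therefore gives $\mathbb E_td_t=\mathbb E_t\tilde F_t(x_t)$. Since $\mathbb E\tan^2(\pi\xi/2)=1$,
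$$\mathbb E_t\|d_t\|^2\le\pi^2nM^2(2M+mB)^2/r^2.\tag{12}$$

Set $x_t^*:=x_T^*$ for $t>T$, and put $D_t:=\|z_t-x_t^*\|^2\le4M^2$. Because the projection is nonexpansive,
$$2\alpha\langle d_t,z_t-x_t^*\rangle\le D_t-D_{t+2N}+4M\|x_{t+2N}^*-x_t^*\|+\alpha^2\|d_t\|^2.$$
Summing over $t\le T$ gives
$$\sum_t\langle d_t,z_t-x_t^*\rangle\le\frac{4NM^2(1+V)}\alpha+\frac\alpha2\sum_t\|d_t\|^2.\tag{13}$$

Finally, $\|x_t-z_t\|\le2Mr$ and $\|\tilde F_t\|\le M(1+mB)$. By (11)–(13), the left-hand side of (6) is at most
$$m\epsilon+2M^2(1+mB)r+\frac{4NM^2}{\alpha S}+\frac{\pi^2nM^2(2M+mB)^2\alpha}{2r^2}.$$
Now use $r=1/(\alpha S)=\alpha/r^2=S^{-1/4}$, $N\le n$ and $4+4+9\pi^2/2<53$. ∎

### B. Proof of Lemma 2

Put $\omega:=\omega_0/k$ and $v(z):=\sin(\omega z)/(\omega M)$. Define
$$\psi(z):=\frac{2\Lambda M}{k^2}\int_0^{v(z)}\frac{\mathcal T_k(1+u)-1}{u}\,du.$$
Then
$$\psi'(z)=\frac{2\Lambda\cos(\omega z)}{k^2}\cdot\frac{\mathcal T_k(1+v(z))-1}{v(z)}.$$
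Let $|z|\le M$. Since $\omega M\le1$, one has $\cos(\omega z)\ge1/2$. Also, $v(z)$ has the sign of $z$, and $|z|/(2M)\le|v(z)|\le1$. For $z\ge0$, (1) gives $\psi'(z)\ge\Lambda$. For $z<0$, the bound $|\mathcal T_k(1+v(z))|\le1$ gives $\psi'(z)\ge0$ and $|z|\psi'(z)\le8\Lambda M/k^2$.

The function $\psi$ is a polynomial of degree $k$ in $v$ with nonnegative coefficients. Hence $\psi(z)=\sum_{|l|\le k}A_le^{\mathrm il\omega z}$. The sum of the absolute values of Fourier coefficients is submultiplicative, and for $v$ it equals $1/(\omega M)\ge1$. By (1),
$$\sum_l|A_l|\le2\Lambda M\,\mathcal T_k\Big(1+\frac1{\omega M}\Big)\le\frac B2.$$
In particular, $|\psi'|\le\omega_0B/2\le B$. Set
$$\hat\psi_j(z):=\sum_{|l|\le k}\frac{A_l}{\varphi_j(l\omega)}e^{\mathrm il\omega z}.$$
This function is real by conjugate symmetry, and it is bounded by $B$ because of (3). Taking expectations term by term gives (5). ∎

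### C. Proof of Lemma 3

The bounds in Assumption 2 follow from $y\in[-1,2]$ and regularity. At the point $(0,-1)$, both constraint values are at most $-1$. The Jacobian of $F$ is
$$\begin{pmatrix}2+q''&1\\1&1\end{pmatrix}\succeq\begin{pmatrix}3/2&1\\1&1\end{pmatrix}\succeq\frac15I.$$

In case (a), the point $x^*=(\delta,-\delta)$ is feasible and $F(x^*)=(-1,-1)$. Thus $\langle F(x^*),x-x^*\rangle=-y\ge0$ for every feasible $x$.

In cases (b) and (c), the origin is feasible and
$$\langle F(0),x\rangle=-y+(q'(0)-\delta)x_1.$$
For feasible $x$, both terms are nonnegative in case (b). In case (c), their sum is nonnegative because $-y\ge G(x_1)\ge G'(0)x_1$. ∎

### D. Proof of Lemma 4

*Extrapolation to zero.* Consider the nodes $\mathcal Z:=\{1/4,1/2\}\cup\{j^2:j\in[k]\}$ and the Lagrange weights
$$L_\nu:=\prod_{\nu'\in\mathcal Z\setminus\{\nu\}}\frac{\nu'}{\nu'-\nu}.$$
Then $\sum_\nu L_\nu p(\nu)=p(0)$ whenever $\deg p\le k$.

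For $\nu=j^2$, the other square nodes contribute
$$\prod_{i\in[k]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!(k+j)!}\le2,$$
and the two remaining nodes contribute at most $j^{-4}$. For $\nu\in\{1/4,1/2\}$, use $\prod_j(1-\nu/j^2)\ge1-\nu\pi^2/6$. In all cases, $|L_\nu|\le2\nu^{-2}$.

*The kernel.* Fix a $C^1$ probability density $H$ on $\mathbb R$ supported in $[1,2]$. Put $w_\nu:=\nu/(2k^2)$ and
$$K(w):=\sum_\nu\frac{L_\nu}{w_\nu}H\Big(\frac w{w_\nu}\Big).$$
Then $K$ is supported in $[\gamma,1]$. Applying the extrapolation identity to the dilations of $p$ gives $\int pK=p(0)$.

For $w\in[\gamma,1]$, put $v:=k^2w\ge1/8$. Only nodes in $[v,2v]$ contribute to $K(w)$, and there are at most $8\sqrt v$ of them. Therefore
$$|K(w)|+w|K'(w)|\le Cv^{-3/2}/w\tag{14}$$
for an absolute constant $C$.

*A dominating density.* Let $\kappa(w)$ be proportional to $w^{-2}k^{-w}$ on $[\gamma,1]$. The normalizing integral is at most $8k^2$. By convexity, $k^w\le1+kw\le4\sqrt v$. Hence $\kappa(w)\ge v^{-3/2}/(32w)$, and (14) gives
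$$|K|+w|K'|\le C_0\kappa$$
for an absolute $C_0\ge1$. Set $a:=1/(2C_0+2)$. Statement 1 follows, and $|K-\kappa|\le\kappa/(2a)$. In particular, $\kappa_\theta\ge\kappa/2$ for $|\theta|\le a$.

Put $\Delta(w):=\min\{w,1/\ln k\}$. Integrating either factor of $\kappa$ and bounding the other by its value at $w$ gives $\int_w^1\kappa\le\kappa(w)\Delta(w)$. Since $\Psi(1)=0$,
$$|\Psi|\le\kappa\Delta/(2a),$$
which proves statement 2. Also, $|\kappa'|\le3\kappa/\Delta$, so $|\kappa_\theta'|\le5\kappa/\Delta$ for $|\theta|\le a$.

*The quantiles.* The function $W$ solves $\int_\gamma^W\kappa+\theta\Psi(W)=u$. It is $C^2$ in $\theta$ by the implicit function theorem, and
$$\partial_\theta W=-\frac{\Psi(W)}{\kappa_\theta(W)},\qquad\partial_\theta^2W=-\frac{2\Psi'(W)\,\partial_\theta W+\kappa_\theta'(W)(\partial_\theta W)^2}{\kappa_\theta(W)}.$$
The bounds above give $|\partial_\theta W|\le\Delta(W)/a$ and $|\partial_\theta^2W|\le12\Delta(W)/a^2$. Thus (8) holds with $C_1=12/a^2$. ∎

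### E. Proof of Lemma 5

Take $a,C_1,\kappa,K,\Psi$ and $W$ from Lemma 4. Write $x$ for $x_1$.

*Step 1: a consequence of moment matching.* Expand $f(\cdot+\lambda w)$ in $w$ to degree $k-1$. For $|w|\le1$, the remainder has $L^1$ norm at most $|\lambda|^k\|f^{(k)}\|_1/k!$, and it vanishes at $w=0$. Statement 1 of Lemma 4 gives
$$a\,\Big\|\int f(\cdot+\lambda w)\,(\mathsf D_0-K)(dw)\Big\|_1\le\frac{|\lambda|^k\|f^{(k)}\|_1}{k!}.\tag{15}$$

*Step 2: random costs whose law is affine in a parameter.* Let $\chi(z):=e^{-z}/(1+e^{-z})^2$ be the logistic density. Put $\tilde\chi(z):=\chi(z)\tanh(z/2)=-\chi'(z)$. For $|\phi|\le1/2$, the function
$$\chi_\phi:=\chi+\phi\tilde\chi$$
is a probability density. Its distribution function is the logistic one minus $\phi\chi$. Implicit differentiation shows that its quantile function $Q(u,\phi)$ satisfies
$$\partial_\phi Q=\frac1{1+\phi\tanh(Q/2)}\in\Big[\frac23,2\Big],\qquad|\partial_\phi^2Q|\le6.\tag{16}$$

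Set $h:=\rho/(k\ln k)$. Both constructions use
$$q(x):=h\,Q(U,\phi(x)),\tag{17}$$
where $\phi$ is a random function and $U$ is an independent uniform variable on $(0,1)$, conditioned on $|Q(U,0)|\le1/h$. By (16), $|q|\le1+h\le2$.

The conditioning changes any law by at most $2e^{-1/h}=2k^{-k/\rho}$ in TV. Without it, the conditional density of $q(x)/h$ is exactly $\chi_{\phi(x)}$.

*Step 3: the first construction.* Put
$$c:=\min\Big\{\frac{\sqrt a}8,\frac1{12C_1}\Big\},\qquad\delta:=\frac{c\rho}k,\qquad\beta:=\frac{6\delta}h=6c\ln k,\qquad D:=\frac{12\delta}a.$$
Let $s(x):=x$ for $x\le\delta$, and $s(x):=\delta+D\tanh((x-\delta)/D)$ for $x>\delta$. This function is concave and $C^2$. On $[0,1]$ it satisfies $0\le s'\le1$, $|s''|\le1/D$ and $0\le s\le13\delta/a$.

Set $\theta=\theta(x):=\beta s(x)$. Uniformly in $x$ and $\rho$, one has $\theta=\mathcal O(\ln k/k)$. Choose the absolute constant $k_0\ge3$ so that, for $k\ge k_0$,
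$$\theta\le\min\Big\{a,\frac1{4C_1},\frac1{2\ln k}\Big\},\qquad4\delta\le a,\qquad9\delta\beta\le a^2.\tag{18}$$

Let $U'$ be another independent uniform variable. Draw the functions $\phi$ and $w$ as follows.

| Distribution | Probability | $\phi$ | $w$ |
|---|---|---|---|
| $\mathbb P_1$ | $1$ | $0$ | $W(U',a)$ |
| $\mathbb P_0$, binding | $a$ | $-\frac{1-a}{4a}\theta$ | $0$ |
| $\mathbb P_0$, slack | $\frac{1-a}2$ | $\frac{\theta+1}4$ | $W(U',\theta)$ |
| $\mathbb P_0$, slack | $\frac{1-a}2$ | $\frac{\theta-1}4$ | $W(U',-\theta)$ |

In every row, $|\phi|\le1/2$. Define $q$ by (17), and set
$$G(x):=\Gamma(\theta(x))+\frac{4\delta}ax+x-s(x),\qquad\Gamma(\theta):=-\rho^2(1-C_1\theta^2)\,w.$$

*Step 4: regularity and equilibria.* In each row, $\phi$ is a constant plus $b\theta/4$, where $b\in\{0,-(1-a)/a,1\}$. Hence
$$q'=\tfrac32b\delta\,(\partial_\phi Q)\,s'.$$
By (16) and (18),
$$|q'|\le\frac{3\delta}a\le1,\qquad|q''|\le\frac{9\delta\beta}{4a^2}+\frac{3\delta}{aD}\le\frac12.$$

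Let dots denote derivatives in $\theta$. By (8) and (18),
$$\ddot\Gamma=\rho^2\big[2C_1w+4C_1\theta\dot w-(1-C_1\theta^2)\ddot w\big]\ge\rho^2C_1w\,(1-4C_1\theta)\ge0,$$
$$\beta|\dot\Gamma|\le\beta\Big(2C_1\theta+\frac{C_1}{\ln k}\Big)\le12cC_1\le1.$$
Since $s''\le0$, it follows that
$$G''=\ddot\Gamma\,(\theta')^2+(\beta\dot\Gamma-1)s''\ge0.$$
Moreover, $|G|\le3$, $|G'|\le3$ and $G(0)\le0$. All pairs are therefore regular. They fall into the required cases:

- Under $\mathbb P_1$, $q$ is constant and $G(\delta)\le-\rho^2\gamma/2+4\delta^2/a\le0$. This is case (a).
- In the slack rows, $q'(0)=\frac32\delta\,\partial_\phi Q\ge\delta$. This is case (b).
- In the binding row, $G(0)=0$ and $q'(0)+G'(0)\ge\delta/a\ge\delta$. This is case (c).

*Step 5: the cancellation.* Fix $x$ and omit the conditioning on $U$. Let $\phi_0$ be the value of $\phi$ in the binding row. Under $\mathbb P_0$, the law of $(q(x)/h,w)$ is
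$$a\chi_{\phi_0}\otimes\mathsf D_0+\frac{1-a}2\sum_\pm\Big(\chi+\frac{\theta\pm1}4\tilde\chi\Big)\otimes\big(\kappa\pm\theta(K-\kappa)\big).$$
Expanding the sum turns this into
$$a\chi_{\phi_0}\otimes\mathsf D_0+(1-a)\Big(\chi\otimes\kappa+\frac\theta4\tilde\chi\otimes K\Big).$$
Under $\mathbb P_1$, the law is $\chi\otimes((1-a)\kappa+aK)$. Since $a\phi_0=-(1-a)\theta/4$, the difference of the two laws is exactly
$$a\,\chi_{\phi_0}\otimes(\mathsf D_0-K).\tag{19}$$

At this $x$, the reading equals $-\lambda w+\zeta$ plus a known constant, where $\lambda=\rho^2(1-C_1\theta^2)\in[0,\rho^2]$. By (15) and (19), the two laws of the observation are within $\rho^{2k}\|f^{(k)}\|_1/k!$ in TV. Restoring the conditioning under both distributions adds at most $4k^{-k/\rho}$. This proves (9).

*Step 6: affine constraints.* Let $\rho=1$, so that $h=1/(k\ln k)$. Redefine $\delta:=ah^2/9$ and $\beta:=ah/6$, so that $c'=a/9$. Let $Y$ be an independent logistic variable conditioned on $|Y|\le1/h$. Put
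$$u:=\frac{2+hY}3\in\Big[\frac13,1\Big],\qquad G(x):=ux-w.$$
Use (17) with the following choices.

| Distribution | Probability | Law of $w$ | $\phi(x)$ |
|---|---|---|---|
| $\mathbb P_1$ | $1$ | $\kappa_a$ | $0$ |
| $\mathbb P_0$, binding | $a$ | $\mathsf D_0$ | $\phi_0:=-\frac{1-a}a\beta x$ |
| $\mathbb P_0$, slack | $1-a$ | $\kappa$ | $\beta x+\frac{a\Psi(w)}{2\kappa(w)}\tanh\frac Y2$ |

Statement 2 of Lemma 4 gives $|\phi|\le1/2$. Here $q'=\frac32b\delta\,\partial_\phi Q$ with the same values of $b$ as before, and $|q''|\le h^3/6$. Thus all pairs are regular. Since $u\delta\le\gamma$ and $u\ge4\delta/a$, the three rows are in cases (a), (c) and (b), respectively.

Omit the conditioning on $U$ and $Y$. Fix $x$ and a reading $z$, and put $p(w):=\mathbb E_Yf(z+w-ux)$. Integration by parts in $Y$, using $\tilde\chi=-\chi'$, gives
$$\mathbb E_Y\Big[\tanh\frac Y2\,f(z+w-ux)\Big]=-\frac{hx}3p'(w).$$
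Since $\Psi(\gamma)=\Psi(1)=0$ and $\Psi'=K-\kappa$, the slack row satisfies
$$\mathbb E\big[\phi(x)f(z-G(x))\big]=\beta x\int p\kappa-\beta x\int p'\Psi=\beta x\int pK.$$
The difference between the two joint densities of $(q(x)/h,\ G(x)+\zeta)$ at a point $(z',z)$ is therefore
$$a\,\chi_{\phi_0}(z')\int p(w)\,(\mathsf D_0-K)(dw).$$
Apply (15) with $\lambda=1$ for each value of $Y$. The $L^1$ norm of this difference is at most $\|f^{(k)}\|_1/k!$. Restoring the two conditionings under both distributions adds at most $8k^{-k}$ in TV. ∎
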